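\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{On Top-$k$ Selection via Borda Counting:\\ Short Proofs of the Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the forward and converse bounds of Chen, Zhou, Tian and Shen on selecting the top $k$ of $n$ items from random $m$-wise rankings. For the forward bound, we match the comparisons of two items by exchanging the items. A matched pair contributes nothing unless one of its members is observed, and this fact gives the required exponent with no variance computation. For the converse, one count and the Cauchy--Schwarz inequality replace Fano's inequality and a case analysis of divergences. All constants are retained, and both conclusions become somewhat stronger.
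\end{abstract}

\section{Introduction}

In rank aggregation, one sees noisy rankings of small groups of items and seeks a feature of the overall order, such as the set of the $k$ best items. Under the parametric Bradley--Terry--Luce model, Chen and Suh \cite{ChenSuh} determined up to constants how well separated this set must be for recovery from pairwise comparisons. Shah and Wainwright \cite{SW} dropped the parametric assumption and showed that counting wins is optimal up to constants.

Chen, Zhou, Tian and Shen \cite{CZTS} extended the latter result to Borda counting on $m$-wise rankings. Their main result consists of an upper bound on the error probability of Borda counting and a lower bound for all estimators. Nguyen \cite{Nguyen} obtained related bounds for choice data, where only the winner in each group is reported. In \cite{SW,CZTS,Nguyen}, the forward direction uses Bernstein's inequality and the converse uses Fano's inequality.

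The only earlier proof of the main result of \cite{CZTS} that we know of is the original one, and most of its length lies in two estimates. When rankings are observed with small probability $p$, the exponent $\alpha^2/(4-2p)$ comes from a delicate bound on a sum of variances \cite[Lemma 5]{CZTS}. That bound must keep a negative term to offset the linear term in Bernstein's inequality, and it is proved for $p\le 1/2$. The converse rests on a Kullback--Leibler computation with nine cases \cite[Proposition 3]{CZTS}.

Our proofs need neither estimate.
\begin{itemize}
\item We write the difference of two cumulative scores as a sum of independent terms in $[-1,1]$, each nonzero with probability at most $2p-p^2$. Together with the mean, this is all that a Chernoff bound for the \emph{sign} of the sum requires. The exponent $\alpha^2/(4-2p)$ follows for every $p$.
\item We handle the hard instances of \cite{CZTS} by symmetry and one count. A second moment bound then gives the converse, and shows that the error probability tends to one as $n\to\infty$.
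\end{itemize}

Several ingredients are borrowed. The reduction to pairs of items and the candidate top-$k$ sets follow \cite{SW}, whose converse builds on \cite{ChenSuh}. The hard instances and the use of Hoeffding's inequality for large $p$ are from \cite{CZTS}. The matched differences are also displayed in \cite{CZTS}, but their two halves are then estimated separately. Lemma~\ref{lem:sign} is the familiar Chernoff calculation for a difference of Poisson variables, with a convexity step that is also used in boosting \cite{CSS}. The Cauchy--Schwarz substitute for Fano's inequality can be found in \cite[Example II.8]{Gun}; see \cite{VJ} for related strong converses. The only result quoted without proof is Hoeffding's inequality.

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:main} states the bounds. Sections~\ref{sec:forward} and~\ref{sec:converse} prove them, with two short computations placed in the appendix.

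\section{Notation and Preliminaries}
\label{sec:prelim}

\subsection{Probabilistic ranking collection}

Fix $2\le m\le n$ and $1\le k<n$. The letter $\cA$ always denotes an $m$-subset of $[n]=\{1,\ldots,n\}$. A ranking is a tuple $\vec v=(v_1,\ldots,v_m)$ of distinct items, and $\vec v\doteq\cA$ means that its entries form $\cA$. A model $M$ assigns to each $\cA$ an arbitrary probability distribution $(M_{\vec v})_{\vec v\doteq\cA}$.

There is one independent \emph{trial} $(\cA,\ell)$ for each $\cA$ and each round $\ell\in[r]$. With probability $p\in(0,1]$ the trial is observed and shows a ranking of $\cA$ drawn from $M$. Otherwise it shows nothing.

\subsection{The Borda counting algorithm}

Fix $1=\beta_1\ge\cdots\ge\beta_m\ge0$. For $a\in\cA$, let $X^{(\ell)}_{a,\cA}$ be $\beta_t$ if the trial $(\cA,\ell)$ shows $a$ in position $t$, and $0$ if the trial is unobserved. Borda counting returns a set $\tilde\cS_k$ of $k$ items with the largest cumulative scores
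\begin{equation}
W_a=\sum_{\ell\in[r]}\sum_{\cA\ni a}X^{(\ell)}_{a,\cA}.
\end{equation}
Ties may be broken in any way.

\subsection{The associated scores}

Put $\rho=\binom{n-1}{m-1}$ and $N=r\rho$, so that each item takes part in $N$ trials. The associated score of $a$ is
\begin{equation}
\tau_a=\frac1\rho\sum_{t=1}^m\beta_t\sum_{\vec v:\,v_t=a}M_{\vec v}
=\frac{\EE W_a}{Np}.
\end{equation}
Let $\cS_k^*$ be the set of the $k$ items with the largest associated scores. Let $\Delta_k=\tau_{(k)}-\tau_{(k+1)}$, where $\tau_{(j)}$ is the $j$-th largest score. We assume $\beta_m<1$, since otherwise all $\tau_a$ are equal and $\cS_k^*$ is never defined. Logarithms are natural.

\section{Top-$k$ Selection}
\label{sec:main}

\subsection{Main Result}

Both bounds concern the class
\begin{equation}
\mathscr F_k(\alpha)=\left\{M:\ \Delta_k\ge\alpha\sqrt{\frac{\log n}{rp\rho}}\right\}.
\end{equation}
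The forward bound involves the constant
\begin{equation}
c=2(1-\beta_m)^2\frac{m-1}{n-1}+\frac{n-m}{n-1}.
\end{equation}

\begin{theorem}
\label{thm:forward}
For all $\alpha>0$ and $p\in(0,1]$,
\begin{multline}
\sup_{M\in\mathscr F_k(\alpha)}\PP_M[\tilde\cS_k\ne\cS_k^*]\\
\le k(n-k)\min\left\{n^{-\alpha^2/(4-2p)},\ n^{-\alpha^2p/c}\right\}.
\label{eq:forward}
\end{multline}
\end{theorem}

For the converse, write $A_j^i=j!/(j-i)!$, let $q=\max(1,m-n+k)$, and define
\begin{align*}
G&=\sum_{t=1}^q(\beta_t-\beta_{m-q+t}),\qquad
g=\frac{nG}{m!}A_{k-1}^{q-1}A_{n-k-1}^{m-q-1},\\
h&=\frac1{\binom mq}\left[\binom{k-1}{q-1}\binom{n-k}{m-q}
+\binom kq\binom{n-k-1}{m-q-1}\right].
\end{align*}
Here $1\le q\le k$ and $1\le m-q\le n-k$. Since $\vec\beta$ is not constant, $G$, $g$ and $h$ are positive.

\begin{theorem}
\label{thm:converse}
Suppose that $n\ge7$, $2k\le n$,
\begin{equation}
p\ge\frac{\log n}{4rh}\quad\text{and}\quad
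\alpha\le\bar\alpha:=\frac{\sqrt2}{7}\,\frac{g}{\sqrt{h\rho}}.
\end{equation}
Then every estimator $\hat\cS_k$ satisfies
\begin{equation}
\sup_{M\in\mathscr F_k(\alpha)}\PP_M[\hat\cS_k\ne\cS_k^*]
\ge1-\sqrt{\frac{n^{4/7}}{n-k+1}}\ge\frac17.
\label{eq:converse}
\end{equation}
\end{theorem}

\subsection{Analysis of the Error Probability Bounds}

The two statements contain those of \cite{CZTS}.
\begin{enumerate}
\item Theorem 1 of \cite{CZTS} asserts the first bound in \eqref{eq:forward} for $p\le p_0$ and the second for $p>p_0$, where $p_0=\min\{1/2,\,1-\sqrt{1-c/2}\}$. We prove both bounds for all $p$, so $p_0$ plays no role. The gain is strict, for example, when $m=n$, $\beta_m=0$ and $1/2<p<1$.
\item Theorem 2 of \cite{CZTS} asserts the lower bound $1/7$ under the same hypotheses as Theorem~\ref{thm:converse}, with $g$ and $h$ written as $g(n,m,\vec\beta)$ and $h(n,m)$. The middle expression in \eqref{eq:converse} is at least $1-\sqrt2\,n^{-3/14}$, and so tends to one.
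\end{enumerate}

\subsection{Proof Outline of Theorem \ref{thm:forward}}

It suffices to compare two items. In the next two propositions, $\alpha>0$, $p\in(0,1]$, and $a,b$ are items with
\begin{equation}
\tau_a-\tau_b\ge\alpha\sqrt{\frac{\log n}{Np}}.
\label{eq:gap}
\end{equation}

\begin{prop}
\label{prop:high}
$\PP[W_a\le W_b]\le n^{-\alpha^2p/c}$.
\end{prop}

\begin{prop}
\label{prop:low}
$\PP[W_a\le W_b]\le n^{-\alpha^2/(4-2p)}$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
If $\tilde\cS_k\ne\cS_k^*$, then $W_a\le W_b$ for some $a\in\cS_k^*$ and $b\notin\cS_k^*$. All $k(n-k)$ such pairs satisfy \eqref{eq:gap}, so a union bound gives \eqref{eq:forward}.
\end{proof}

\section{Proof Details of Theorem \ref{thm:forward}}
\label{sec:forward}

Let $\cA'$ be the image of $\cA$ under the transposition of $a$ and $b$. The map $\cA\mapsto\cA'$ is a bijection from the sets containing $a$ to those containing $b$. Hence
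\begin{equation}
W_a-W_b=\sum_{\ell\in[r]}\sum_{\cA\ni a}Y^{(\ell)}_{\cA},\quad
Y^{(\ell)}_{\cA}=X^{(\ell)}_{a,\cA}-X^{(\ell)}_{b,\cA'}.
\label{eq:match}
\end{equation}
For $\cA\ni a$, either $\cA'=\cA$ or $a\notin\cA'$. Thus no trial is used by two of the $N$ summands, and they are independent. By \eqref{eq:gap}, the mean $\mu=Np(\tau_a-\tau_b)$ of the sum is positive, and
\begin{equation}
\mu^2\ge Np\,\alpha^2\log n.
\label{eq:mean}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:high}]
Hoeffding's inequality \cite[Theorem 2]{Hoeffding} states that a sum of independent variables, lying in intervals of lengths $d_i$, falls at least $t>0$ below its mean with probability at most $\exp(-2t^2/\sum_i d_i^2)$.

A fraction $\frac{m-1}{n-1}$ of the summands in \eqref{eq:match} have $\cA'=\cA$, and these lie in $[\beta_m-1,1-\beta_m]$. Split each other summand into its two independent terms, which lie in intervals of length $1$. Then $\sum_i d_i^2=2Nc$, and \eqref{eq:mean} gives
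\[
\PP[W_a\le W_b]\le e^{-\mu^2/(Nc)}\le n^{-\alpha^2p/c}.\qedhere
\]
\end{proof}

For Proposition~\ref{prop:low} we keep each summand whole and use the following bound, which involves only first moments.

\begin{lemma}
\label{lem:sign}
Let $Y_1,\ldots,Y_N$ be independent with values in $[-1,1]$. If $\mu=\sum_i\EE Y_i>0$ and $V=\sum_i\EE|Y_i|$, then
\[
\PP\Big[\sum_iY_i\le0\Big]\le e^{-\mu^2/(2V)}.
\]
\end{lemma}

\begin{proof}
Write $y^\pm=\max(\pm y,0)$, and put $u=\sum_i\EE Y_i^+$ and $w=\sum_i\EE Y_i^-$. Then $u-w=\mu$ and $u+w=V$. For $\lambda\ge0$, convexity on each of $[0,1]$ and $[-1,0]$ gives
\[
e^{-\lambda y}\le1+(e^{-\lambda}-1)y^++(e^\lambda-1)y^-\qquad(|y|\le1).
\]
By Markov's inequality and $1+x\le e^x$,
\[
\PP\Big[\sum_iY_i\le0\Big]\le\prod_i\EE e^{-\lambda Y_i}
\le e^{(e^{-\lambda}-1)u+(e^\lambda-1)w}.
\]
Take $e^\lambda=\sqrt{u/w}$, or let $\lambda\to\infty$ if $w=0$. The exponent becomes
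\[
-(\sqrt u-\sqrt w)^2=-\frac{\mu^2}{(\sqrt u+\sqrt w)^2}\le-\frac{\mu^2}{2V}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
Each $Y^{(\ell)}_{\cA}$ lies in $[-1,1]$, and it is zero unless one of its at most two trials is observed. Therefore $V\le N(1-(1-p)^2)=Np(2-p)$. By Lemma~\ref{lem:sign} and \eqref{eq:mean},
\[
\PP[W_a\le W_b]\le\exp\left(-\frac{Np\,\alpha^2\log n}{2Np(2-p)}\right)
=n^{-\frac{\alpha^2}{4-2p}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:converse}}
\label{sec:converse}

For $k\le a\le n$, let $\cS_a=[k-1]\cup\{a\}$. Set $f_a(\vec v)=1$ if the entries of $\vec v$ lying in $\cS_a$ are exactly the first $q$, and $f_a(\vec v)=-1$ if they are exactly the last $q$. Set $f_a(\vec v)=0$ for all other rankings. The instances of \cite{CZTS} can then be written as
\begin{equation}
M^a_{\vec v}=\frac{1+\delta f_a(\vec v)}{m!},\qquad
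\delta=\frac{\sqrt2}{7}\sqrt{\frac{\log n}{rph}}.
\label{eq:family}
\end{equation}
The hypothesis on $p$ gives $\delta\le2\sqrt2/7<3/7$. We need two properties of these instances, both proved in the appendix.

\begin{lemma}
\label{lem:gap}
$M^a$ is a model with $\cS_k^*=\cS_a$ and $\Delta_k=\delta g/\rho$.
\end{lemma}

\begin{prop}
\label{prop:count}
For $k\le a\le n$, with the sum taken over the rankings of all $m$-subsets,
\[
\sum_{\vec v}\big(f_a(\vec v)-f_k(\vec v)\big)^2\le8\,m!\,h.
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Since $\delta g/\rho=\bar\alpha\sqrt{\log n/(rp\rho)}$, each $M^a$ lies in $\mathscr F_k(\alpha)$. Let $\PP_a$ be the law of the data under $M^a$, and let $L_a=d\PP_a/d\PP_k$. The trials are independent, and an unobserved trial has likelihood ratio $1$. Using $M^k_{\vec v}\ge(1-\delta)/m!$, Proposition~\ref{prop:count} and $1-\delta>4/7$, we get
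\begin{align*}
\EE_kL_a^2
&=\prod_{\cA}\bigg(1+p\sum_{\vec v\doteq\cA}
\frac{(M^a_{\vec v}-M^k_{\vec v})^2}{M^k_{\vec v}}\bigg)^{r}\\
&\le\exp\left(\frac{8rph\delta^2}{1-\delta}\right)
\le\exp(14\,rph\delta^2)=n^{4/7}.
\end{align*}
The events $E_a=\{\hat\cS_k=\cS_a\}$ are disjoint, so the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{a=k}^n\PP_a[E_a]&=\sum_a\EE_k[L_a\mathbf 1_{E_a}]\\
&\le\Big(\sum_a\EE_kL_a^2\Big)^{1/2}\Big(\sum_a\PP_k[E_a]\Big)^{1/2}\\
&\le\sqrt{(n-k+1)\,n^{4/7}}.
\end{align*}
Hence $\PP_a[E_a]\le\sqrt{n^{4/7}/(n-k+1)}$ for some $a$, which is the first inequality in \eqref{eq:converse}.

For the second, $2k\le n$ bounds the quantity under the root by $2n^{4/7}/(n+2)$. This function decreases for $n\ge3$, and at $n=7$ it is less than $0.7<(6/7)^2$.
\end{proof}

\section{Conclusion}

We have reproved both exact top-$k$ bounds of \cite{CZTS} with their original constants. The argument also explains those constants. The denominator $4-2p$ comes from the probability $2p-p^2$ that at least one of two matched trials is observed. In the converse, $g$ measures the score transferred to the top-$k$ set, and $h$ counts the perturbed rankings that involve two given items.

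\appendix

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Start from the uniform model, in which all items have the same associated score. For each of the $A_k^qA_{n-k}^{m-q}$ rankings with $f_a=-1$, move mass $\delta/m!$ to the ranking obtained by bringing its last $q$ entries to the front. Mass stays within each $\cA$ and the result is $M^a$, so $M^a$ is a model.

Each such rearrangement transfers score $G$ to $\cS_a$ from its complement. Thus $\sum_{i\in\cS_a}\rho\tau_i$ rises, and $\sum_{i\notin\cS_a}\rho\tau_i$ falls, by
\[
T=\frac{\delta G}{m!}A_k^qA_{n-k}^{m-q}>0.
\]
The model $M^a$ is invariant under the permutations of $[n]$ that preserve $\cS_a$, so the gain and the loss are each shared equally. Hence $\cS_k^*=\cS_a$ and
\[
\rho\Delta_k=\frac Tk+\frac T{n-k}=\frac{nT}{k(n-k)}=\delta g.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
We may assume $a>k$. The functions $f_a$ and $f_k$ agree outside the set $\mathcal R$ of rankings that contain $a$ or $k$.

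The function $f_a$ is nonzero only on rankings of sets $\cA$ with $|\cA\cap\cS_a|=q$, and on exactly $2\,m!/\binom mq$ rankings of each such set. Of these sets, $\binom{k-1}{q-1}\binom{n-k}{m-q}$ contain the item $a\in\cS_a$, and $\binom kq\binom{n-k-1}{m-q-1}$ contain the item $k\notin\cS_a$. By the definition of $h$, this gives $\sum_{\mathcal R}f_a^2\le2\,m!\,h$. Exchanging the items $a$ and $k$ gives the same bound for $f_k$. Therefore
\[
\sum_{\vec v}(f_a-f_k)^2\le2\sum_{\mathcal R}(f_a^2+f_k^2)\le8\,m!\,h.\qedhere
\]
\end{proof}

\end{document}
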